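\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\SNE}{\mathrm{SNE}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\sPoA}{\mathrm{sPoA}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Designing Communication Networks for Optimal Equilibria in Resource Allocation Games with Gross Substitutes Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equilibria of a resource allocation game depend on which agents can observe one another.
For single-select set covering games, Collins, Hill, and Brown recently constructed a network that has a unique equilibrium, preserves the full information Price of Anarchy, and is minimal for that equilibrium.
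We strengthen this result in two directions, for marginal contribution utilities without ties at positive values.
First, for every nondecreasing gross substitutes welfare function, we compute in polynomial time an acyclic network whose equilibria are all optimal.
The class cannot be enlarged: once agent-specific rewards and resources covered in advance are allowed, every other nondecreasing submodular function generates a two-agent game with no such network, cyclic or not.
Second, for separable concave welfare, which includes set covering, we compute a network with Price of Anarchy one that has the fewest links among all networks with an optimal equilibrium.
The same algorithm finds the best network under per-agent limits on incoming links.
In contrast, the fewest links needed only to match the full information Price of Anarchy is NP-hard to approximate within $n^{2-\epsilon}$, already for set covering games with $n$ agents.
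\end{abstract}

\section{Introduction}

A team of autonomous vehicles dividing up a set of tasks can rarely count on every vehicle hearing every other.
A planner who can maintain only some of the links must decide which ones to keep.
Resource allocation games give this decision a precise form.
Each agent picks the resource where it adds the most welfare, judging only from the agents it observes, and the Nash equilibria describe where the team may settle.
The \emph{Price of Anarchy} (PoA) compares the worst of these equilibria with the optimum.

One body of work bounds performance on a given network in the worst case over problem instances.
This has been done for greedy decisions on acyclic networks \cite{gharesifard,grimsman18}, including the design of the best network with a given number of links \cite{grimsman18}, and for equilibria on arbitrary networks \cite{grimsman22,singh}.
It is also known, from multicast cost sharing, that an acyclic observation network can have a better PoA than full information \cite{bilo}.

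The closest work is that of Collins, Hill, and Brown \cite{chb}, who fit the network to the instance.
They study single-select set covering games in which the agents can all cover different resources and no agent has two resources of equal value.
Given a strict equilibrium $a^*$ of the full information game, their main theorem \cite[Thm.~3.3]{chb} supplies a network whose only equilibrium is $a^*$, so that the PoA does not deteriorate.
Its links are necessary and sufficient for $a^*$ to be a strict equilibrium.
They also observe that an optimal $a^*$ gives PoA one.

Two questions remain.
First, their construction orders the agents by the values of their resources.
No such order is available when resources benefit from several agents, when agents differ in ability, or when resources overlap, and it is unclear which objectives admit a network of this kind.
Second, their network is minimal only relative to $a^*$.
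It can have $\Theta(n^2)$ links when $n/3$ links give the same performance (Section~\ref{sec:ex}).
We address both questions for single-select games with marginal contribution utilities, under a no-ties assumption that reduces to that of \cite{chb} for set covering.
\begin{enumerate}
\item For every nondecreasing gross substitutes welfare function, Algorithm~\ref{alg:gs} computes an acyclic network with PoA one. Its links are necessary and sufficient for the chosen optimum whenever the agents' contributions there are positive and do not overlap, as is always the case in \cite{chb} (Theorem~\ref{thm:gs}).
\item Among nondecreasing submodular objectives, with agent-specific rewards and resources covered in advance allowed, gross substitutes is exactly the condition under which PoA one can always be reached. It is also exactly the condition for the uniqueness and PoA guarantees of \cite{chb} (Theorem~\ref{thm:domain}).
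\item For separable concave welfare, Algorithm~\ref{alg:min} reaches PoA one with the minimum number of links over all networks. It also solves the design problem exactly under link prices or limits on each agent's incoming links (Theorem~\ref{thm:min}).
\item Minimizing links is NP-hard for general gross substitutes welfare (Proposition~\ref{prop:steiner}). If the target is the full information PoA, it is NP-hard to approximate within $n^{2-\epsilon}$ even in the model of \cite{chb} (Theorem~\ref{thm:hard}).
\end{enumerate}

Several of our ideas have precedents elsewhere.
Every Pareto optimal house allocation results from letting the agents choose in some order \cite{as}, and Caragiannis and Rathi \cite{cr} study the best such order in other combinatorial problems.
Lemma~\ref{lem:order} is a statement of this type, which we derive from Murota's valuated matroid intersection theorem \cite{murota96}.
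Theorem~\ref{thm:domain} is in the spirit of the maximal domain theorem of Gul and Stacchetti \cite{gul} and of the greedy characterizations of gross substitutes surveyed in \cite{paesleme}.
For set covering, the assignment step of Algorithm~\ref{alg:min} is essentially the one used to minimize envy in house allocation \cite{hosseini,madathil}.
What we add there is a lower bound valid for every network and a construction that attains it for concave welfare.
That construction uses the trading cycle argument of \cite{shapley}.

\section{Model}
\label{sec:model}

There are agents $N=\{1,\dots,n\}$ and a finite set of resources $R$.
Agent $i$ selects one resource from a nonempty set $A_i\subseteq R$, and $A=A_1\times\dots\times A_n$.
Let $E=\{(i,r):i\in N,\ r\in A_i\}$.
For $a\in A$ and $J\subseteq N$, put $a_J=\{(j,a_j):j\in J\}$, and identify $a$ with $a_N$.
For $X\subseteq E$, let $|X|_r$ count the pairs in $X$ with resource $r$, and let $R(X)=\{r:|X|_r\ge1\}$.
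We write $X+x$ and $X-x$ for adding and removing an element.

Welfare is a nondecreasing function $W:2^E\to\mathbb{R}$ with $W(\emptyset)=0$ and $\max_{a\in A}W(a)>0$.
A profile attaining this maximum is \emph{optimal}.
An agent $i$ that observes $J\subseteq N-i$ values $r\in A_i$ at its marginal contribution
\begin{equation}
U_i(r\mid a_J)=W(a_J+(i,r))-W(a_J).
\end{equation}
A maximizer over $r\in A_i$ is a \emph{best response to} $a_J$.

A network $\cN$ specifies the set $\cN_i\subseteq N-i$ that each agent observes, and has $|\cN|=\sum_i|\cN_i|$ links.
Each network defines a game $g$, and $\bar g$ denotes the full information game, in which $\cN_i=N-i$.
A profile $a$ is a Nash equilibrium, $a\in\NE(g)$, if every $a_i$ is a best response to $a_{\cN_i}$.
It is strict, $a\in\SNE(g)$, if these best responses are unique.
We set
\begin{equation}
\PoA(g)=\frac{\min_{a\in\NE(g)}W(a)}{\max_{a\in A}W(a)}
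\end{equation}
and define $\sPoA(g)$ in the same way from $\SNE(g)$.
Either ratio is taken to be $0$ if its set of equilibria is empty.
In $\bar g$ a deviation changes utility and welfare by the same amount, so every optimal profile lies in $\NE(\bar g)$.

Our algorithms use the following assumption.
\begin{itemize}
\item \textbf{Assumption T} (\emph{no positive ties}): for all $i$, $a$, $J\subseteq N-i$, and distinct $r,s\in A_i$, the utilities $U_i(r\mid a_J)$ and $U_i(s\mid a_J)$ are equal only if both are zero.
\end{itemize}
Under T, a best response with positive utility is unique.

We consider three nested classes of welfare functions.
The smallest is \emph{set covering}, $W(X)=\sum_{r\in R(X)}v_r$ with all $v_r>0$.
This is the model of \cite{chb}, which further assumes that some profile covers $n$ different resources (A1) and that the values within each $A_i$ are distinct (A2).
For set covering, T is equivalent to A2.

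Next, $W$ is \emph{separable concave} if
\begin{equation}\label{eq:sep}
W(X)=\sum_{r\in R}w_r(|X|_r)+\sum_{(i,r)\in X}\beta_{ir},
\end{equation}
where each $w_r$ is nondecreasing and concave, $w_r(0)=0$, $\beta_{ir}\ge0$, and $w_r(1)+\beta_{ir}>0$.
The rewards $\beta_{ir}$ express how well an agent suits a resource.

For the largest class, define the \emph{overlap} of distinct $x,y\notin X$ by
\[
I_X(x,y)=W(X+x)+W(X+y)-W(X+x+y)-W(X).
\]
A set function is submodular if and only if all its overlaps are nonnegative.

\begin{definition}[Gross Substitutes]
A set function has \emph{gross substitutes} (is GS) if it is submodular and
\begin{equation}\label{eq:gs}
I_X(x,y)\ge\min\{I_X(x,z),I_X(y,z)\}
\end{equation}
for all $X$ and all distinct $x,y,z\notin X$.
\end{definition}

In words, the smallest of the three overlaps occurs at least twice.
This is equivalent to the demand condition of Kelso and Crawford \cite{kelso} and to M$^\natural$-concavity \cite{reijnierse,fujishige}.
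Separable concave functions are GS, because for fixed $X$ the overlap is zero across resources and constant within a resource.
Other examples are weighted matroid rank functions and the welfare in which each resource counts only the most valuable agent on it \cite{paesleme}.
Additive terms do not affect overlaps, so an arbitrarily small generic reward enforces T and preserves GS.

We use two known facts about a GS function $W$.
\begin{itemize}
\item[\textbf{F1.}] If $|X|\le|Y|$ and $x\in X\setminus Y$, then some $y\in Y\setminus X$ satisfies
$W(X)+W(Y)\le W(X-x+y)+W(Y+x-y)$.
See \cite[Thm.~4.2]{ms99} or \cite[Lemma~1]{murota17}.
\item[\textbf{F2.}] An optimal profile can be found in polynomial time. For every optimal $a^*$ there is $p:E\to\mathbb{R}$ such that $a^*$ maximizes $W(X)-\sum_{e\in X}p(e)$ over all $n$-element sets $X\subseteq E$, and $p(i,r)\le p(i,a^*_i)$ for all $(i,r)\in E$.
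\end{itemize}
Fact F2 is the valuated matroid intersection theorem and algorithm \cite{murota96}.
It is applied to $W$ on $n$-element sets, which is a valuated matroid by F1, and to the partition matroid whose bases are the profiles.
Running times count arithmetic operations and evaluations of the given functions.

\section{Computing an Optimal Communication Game}
\label{sec:gs}

Fix an optimal profile $a^*$.
To make it the outcome of an acyclic network, we need an agent that selects its part of $a^*$ while observing nobody, a second that does so while observing at most the first, and so on.
Under gross substitutes this process never gets stuck.
Proofs of all numbered results are collected in the appendix.

\begin{lemma}\label{lem:order}
Let $W$ be GS and let $a^*$ be optimal. For every $D\subsetneq N$ there is an agent $i\notin D$ for which $a^*_i$ is a best response to $a^*_D$.
\end{lemma}

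To identify the links that are needed, we extend a notion from \cite{chb}.

\begin{definition}[Informed Profile]
A profile $a$ is \emph{informed} if $U_i(a_i\mid a_{N-i})=U_i(a_i\mid\emptyset)>0$ for all $i$.
\end{definition}

For set covering this says that no resource is selected twice.
With general welfare, one might expect that an agent could be kept from deviating by any of several incomparable sets of observations.
At an informed equilibrium of a GS game there is a single smallest set.

\begin{lemma}\label{lem:least}
Let $W$ be GS and let $a\in\NE(\bar g)$ be informed. Let $K_i$ be the set of agents $j\ne i$ such that $a_i$ is not a best response to $a_{N-i-j}$. Then, for $J\subseteq N-i$, the action $a_i$ is a best response to $a_J$ if and only if $K_i\subseteq J$.
\end{lemma}

\begin{algorithm}[t]
\caption{Compute an Optimal Communication Game}
\label{alg:gs}
\KwData{Nondecreasing GS welfare satisfying T}
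$a^*\gets$ any optimal profile; $P\gets\emptyset$; $D\gets\emptyset$\;
\While{$D\ne N$}{
 choose $i\notin D$ with $a^*_i$ a best response to $a^*_P$\;
 $\cN_i\gets P$\;
 \While{$a^*_i$ is a best response to $a^*_{\cN_i-j}$ for some $j\in\cN_i$}{
  $\cN_i\gets\cN_i-j$\;
 }
 \lIf{$U_i(a^*_i\mid a^*_P)>0$}{$P\gets P+i$}
 $D\gets D+i$\;
}
\Return $a^*$ and the game $g^*$ with network $\cN$\;
\end{algorithm}

Algorithm~\ref{alg:gs} orders the agents by Lemma~\ref{lem:order} and prunes what each of them observes.
An agent that adds no welfare may be indifferent among its actions, so it is left out of $P$ and nobody relies on it.

\begin{theorem}\label{thm:gs}
Let $W$ be nondecreasing and GS, and let T hold. Algorithm~\ref{alg:gs} runs in polynomial time, its network $\cN$ is acyclic, and:
\begin{enumerate}
\item $a^*\in\NE(g^*)$ and $\PoA(g^*)=1$;
\item if $U_i(a^*_i\mid a^*_{N-i})>0$ for all $i$, then $\NE(g^*)=\SNE(g^*)=\{a^*\}$;
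\item deleting any one link makes $a^*$ cease to be an equilibrium;
\item if $a^*$ is informed, then for every network $\cN'$, with game $g'$, the conditions $a^*\in\NE(g')$ and $a^*\in\SNE(g')$ are each equivalent to $\cN_i\subseteq\cN'_i$ for all $i$.
\end{enumerate}
\end{theorem}

For set covering under A1, every optimal profile is informed.
Indeed, the sets of resources that can be covered simultaneously are the independent sets of a transversal matroid of rank $n$, and positive values force an optimum to cover a basis.
So in the setting of \cite{chb} the conditions in statements 2 and 4 hold automatically, and we recover all four conclusions of their theorem for an optimal target.

We next show that gross substitutes is the exact boundary.
Given $f:2^R\to\mathbb{R}$, say that a game is \emph{generated by} $f$ if its welfare is
\begin{equation}\label{eq:gen}
W(X)=f(S\cup R(X))-f(S)+\sum_{(i,r)\in X}\beta_{ir}
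\end{equation}
for some set $S\subseteq R$ of resources covered in advance and some rewards $\beta_{ir}>0$.
The agents and their action sets are arbitrary.

\begin{theorem}\label{thm:domain}
For a nondecreasing submodular $f:2^R\to\mathbb{R}$, the following are equivalent:
\begin{enumerate}
\item $f$ is GS;
\item every $\bar g$ generated by $f$ and satisfying T admits a network with $\PoA(g)=1$;
\item every $\bar g$ generated by $f$ and satisfying T admits a network with $|\NE(g)|=1$ and $\PoA(g)\ge\PoA(\bar g)$.
\end{enumerate}
If $f$ is not GS, both 2 and 3 fail in a game with two agents and three actions each.
\end{theorem}

Condition 3 asks only for the uniqueness and PoA guarantees of \cite[Thm.~3.3]{chb}.
In the sense of \eqref{eq:gen}, Theorem~\ref{thm:gs} therefore covers every nondecreasing submodular objective to which those guarantees extend.

\section{Computing a Minimum Communication Game}
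\label{sec:min}

Different optimal profiles can require very different numbers of links.
For separable concave welfare we can optimize over the profile and the network together, because the number of links an agent needs turns out to depend only on its own action.

If agent $i$ observes $l\in\{0,\dots,n-1\}$ agents on $r$, its utility for $r$ is
\[
u_{ir}(l)=\beta_{ir}+w_r(l+1)-w_r(l),
\]
which is nonincreasing in $l$. For $r,s\in A_i$ define
\begin{equation}\label{eq:c}
\begin{aligned}
q_i(s,r)&=\bigl|\{l\in\{0,\dots,n-1\}:u_{is}(l)>u_{ir}(0)\}\bigr|,\\
c_i(r)&=\sum_{s\in A_i}q_i(s,r).
\end{aligned}
\end{equation}
Thus $q_i(s,r)$ is the number of agents that $i$ must observe on $s$ before it will settle for $r$.
For set covering, $c_i(r)$ is the number of resources in $A_i$ worth more than $r$.

\begin{definition}[Undominated Profile]
A profile $a$ is \emph{undominated} if no $a'\in A$ has both $W(a')>W(a)$ and $c_i(a'_i)\le c_i(a_i)$ for all $i$.
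\end{definition}

\begin{lemma}\label{lem:cost}
Let $W$ be separable concave and let T hold.
\begin{enumerate}
\item If $a$ is an equilibrium under a network $\cN$, then $|\cN_i|\ge c_i(a_i)$ for all $i$.
\item If $a$ is undominated, then $|a|_s\ge q_i(s,a_i)$ for all $i$ and $s\in A_i$. Let each $i$ observe any $q_i(s,a_i)$ of the agents that $a$ places on each $s\in A_i$, and nobody else. This network is acyclic, $|\cN_i|=c_i(a_i)$, and its game has $\NE(g)=\SNE(g)=\{a\}$.
\end{enumerate}
\end{lemma}

Let agent $i$ incur a cost $\kappa_i(d)\in[0,\infty]$ for $d$ incoming links, where $\kappa_i$ is nondecreasing on the nonnegative integers and $\kappa_i(0)=0$.
The planner's net welfare is
\[
\Phi(a,\cN)=W(a)-\sum_{i\in N}\kappa_i(|\cN_i|).
\]

\begin{algorithm}[t]
\caption{Compute a Minimum Communication Game}
\label{alg:min}
\KwData{Separable concave welfare satisfying T; costs $\kappa_i$}
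create slots $(r,l)$ for $r\in R$ and $0\le l<n$\;
\For{$(i,r)\in E$ with $\kappa_i(c_i(r))<\infty$, and $0\le l<n$}{
 join $i$ to $(r,l)$ with weight $\bigl(u_{ir}(l)-\kappa_i(c_i(r)),\,-c_i(r)\bigr)$\;
}
match all agents to distinct slots with lexicographically maximum total weight\;
$a^*_i\gets$ the resource of the slot of $i$, for each $i$\;
\Return $a^*$ and the game $g^*$ with a network $\cN$ from Lemma~\ref{lem:cost}(2)\;
\end{algorithm}

\begin{theorem}\label{thm:min}
Let $W$ be separable concave and let T hold. Algorithm~\ref{alg:min} runs in polynomial time, its network $\cN$ is acyclic, and:
\begin{enumerate}
\item $\NE(g^*)=\SNE(g^*)=\{a^*\}$;
\item every equilibrium $a'$ under any network $\cN'$ satisfies $\Phi(a',\cN')\le\Phi(a^*,\cN)$, and equality implies $|\cN'|\ge|\cN|$;
\item if all $\kappa_i\equiv0$, then $\PoA(g^*)=\sPoA(g^*)=1$, and no network with fewer links has even one optimal equilibrium.
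\end{enumerate}
\end{theorem}

The comparison ranges over all networks, including cyclic ones, and credits each with its best equilibrium.
Assumption A1 is not needed.
The choice $\kappa_i(d)=\lambda d$ puts a price on links.
The choice $\kappa_i(d)=0$ for $d\le d_i$ and $\kappa_i(d)=\infty$ otherwise gives the largest PoA attainable when agent $i$ can listen to at most $d_i$ others.

Lemma~\ref{lem:cost} also determines the whole trade-off between links and performance.
The largest PoA among networks with at most $k$ links is
\begin{equation}\label{eq:frontier}
\frac{\max\{W(a):a\in A,\ \sum_i c_i(a_i)\le k\}}{\max_{a\in A}W(a)}.
\end{equation}
Part 1 of the lemma gives the upper bound.
A maximizer in the numerator is undominated, so part 2 attains it.

\section{Hardness of Further Minimization}
\label{sec:hard}

Unless $\mathrm{P}=\mathrm{NP}$, the exact minimization of Theorem~\ref{thm:min} does not extend to the full class of Theorem~\ref{thm:gs}.

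\begin{proposition}\label{prop:steiner}
For nondecreasing GS welfare satisfying T, it is NP-hard to compute the fewest links of a network with $\PoA(g)=1$. This holds even when $W$ is a multiple of a graphic matroid rank function plus an additive term.
\end{proposition}

The goal that motivates \cite{chb} is less demanding than optimality: the network should perform no worse than full information.
Let $\mu(\bar g)$ be the fewest links of a network with $\PoA(g)\ge\PoA(\bar g)$, and define $\mu_s(\bar g)$ in the same way from $\sPoA$.

\begin{theorem}\label{thm:hard}
For every fixed $\epsilon\in(0,1]$, it is NP-hard to approximate $\mu(\bar g)$ within a factor $n^{2-\epsilon}$ on set covering games satisfying A1 and A2. The same holds for $\mu_s(\bar g)$.
\end{theorem}

The acyclic network of Theorem~\ref{thm:min}(3) shows that both quantities are at most $n(n-1)/2$, so the hardness spans almost their whole range.
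The difficulty comes from the benchmark, since the worst equilibrium of $\bar g$ can encode a minimum vertex cover.

\section{Examples}
\label{sec:ex}

\emph{Minimal versus minimum.}
Take resources $t_1,\dots,t_k$ with distinct values in $(1,2)$, each with an agent that can select nothing else.
For $j=1,\dots,k$, add a resource $h_j$ of value $2$, a resource $l_j$ of value $1$, and agents $x_j,y_j$ with
\[
A_{x_j}=\{h_j,l_j,t_1,\dots,t_k\},\qquad A_{y_j}=\{h_j,l_j\}.
\]
This set covering game has $n=3k$ and satisfies A1 and A2.
If the single-action agents move first and the $x_j$ last, the equilibrium algorithms of \cite{chb} place $y_j$ on $h_j$ and $x_j$ on $l_j$.
That profile is optimal, and its minimal network has $k(k+1)$ links.
Since $c_{x_j}(l_j)=k+1$ and $c_{y_j}(l_j)=1$, Algorithm~\ref{alg:min} with zero costs reverses every pair and reaches PoA one with $k$ links.

\emph{Shared resources.}
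Three agents search for two targets of values $16$ and $6$.
Each agent finds its chosen target independently with probability $1/2$, so the marginal values are $8,4,2$ and $3,\frac32,\frac34$.
The optimum, $15$, places two agents on the first target and is not informed.
Here $c_i(1)=0$ and $c_i(2)=2$.
PoA one therefore takes two links, both into the agent on the second target.
By \eqref{eq:frontier}, a single link gives at most $14/15$, the same as no link.

\emph{Beyond gross substitutes.}
Two agents choose among sensor sites $x,y,z$ that cover the cells $\{1,2,3\}$, $\{4,5,6\}$, and $\{2,3,4,5\}$, and welfare is the number of covered cells.
Site $z$ overlaps two sites that do not overlap each other, which violates \eqref{eq:gs}.
The full information equilibria are $(x,y)$ and $(y,x)$, with welfare $6$.
If either link is removed, an agent that observes nobody takes $z$ and the welfare is at most $5$.
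The proof of Theorem~\ref{thm:domain} finds this pattern in every nondecreasing submodular function that is not GS.

\section{Conclusion}

In single-select games with marginal contribution utilities and no positive ties, a planner can make every equilibrium optimal by choosing the network whenever welfare is nondecreasing and has gross substitutes.
Theorem~\ref{thm:domain} shows in what sense this condition is necessary.
For separable concave welfare, the planner can do so efficiently with the fewest possible links.
Two problems are left open here.
Formula \eqref{eq:frontier} reduces a hard budget on the total number of links to an assignment problem with one side constraint, for which we have not given an efficient algorithm.
It also remains to determine the best PoA that network design can guarantee for general submodular welfare.

\appendices
\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:order}}
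\begin{proof}
Take $p$ from F2. For $e\in E\setminus a^*_D$ put
\[
\sigma(e)=W(a^*_D+e)-W(a^*_D)-p(e),
\]
and choose $i\notin D$ to maximize $\sigma(i,a^*_i)$.

Let $r\in A_i-a^*_i$ and $e=(i,r)$.
Apply F1 with $X=a^*_D+e$, $Y=a^*$, and $x=e$, noting that $|X|\le n=|Y|$.
It gives $y=(j,a^*_j)$ with $j\notin D$ such that
\begin{align*}
W(a^*_D+e)-W(a^*_D+y)&\le W(a^*+e-y)-W(a^*)\\
&\le p(e)-p(y).
\end{align*}
The second inequality is F2 for the $n$-element set $a^*+e-y$.
Hence $\sigma(e)\le\sigma(y)\le\sigma(i,a^*_i)$.
Adding $p(e)\le p(i,a^*_i)$ gives $U_i(r\mid a^*_D)\le U_i(a^*_i\mid a^*_D)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:least}}
\begin{proof}
Since $a$ is informed and $W$ is submodular, for every agent $j$ the utility $U_j(a_j\mid a_J)$ is the same for all $J\subseteq N-j$.
Fix $i$, and call $J\subseteq N-i$ \emph{good} if $a_i$ is a best response to $a_J$.
Equivalently,
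\[
U_i(r\mid a_J)\le U_i(a_i\mid\emptyset)\quad\text{for all }r\in A_i.
\]
By submodularity, supersets of good sets are good.
If a good set omits some $j\neq i$, then $N-i-j$ is good and so $j\notin K_i$.
Thus every good set contains $K_i$.

Conversely, let $K_i\subseteq J\subseteq N-i$.
We use induction on the number of agents of $N-i$ outside $J$.
If there are none, $J$ is good because $a\in\NE(\bar g)$.
If there is one, $J$ is good by the definition of $K_i$.
Otherwise take two such agents $j,k$.
By induction, $J+j$ and $J+k$ are good.

Fix $r\in A_i$ and put $X=a_J$, $x=(j,a_j)$, $y=(k,a_k)$, and $z=(i,r)$. Then
\[
I_X(x,y)=U_j(a_j\mid a_J)-U_j(a_j\mid a_{J+k})=0.
\]
Overlaps are nonnegative, so \eqref{eq:gs} gives $I_X(x,z)=0$ or $I_X(y,z)=0$.
That is, $U_i(r\mid a_J)$ equals $U_i(r\mid a_{J+j})$ or $U_i(r\mid a_{J+k})$.
Both are at most $U_i(a_i\mid\emptyset)$, so $J$ is good.
\end{proof}

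\subsection*{Proof of Theorem~\ref{thm:gs}}
\begin{proof}
We claim that the outer loop maintains $P\subseteq D$ and $W(a^*_P)=W(a^*_D)$.
Suppose this holds at the start of an iteration, and let $e\notin a^*_D$.
Submodularity gives $W(a^*_D+e)\le W(a^*_P+e)$, and monotonicity gives the reverse inequality.
Therefore
\begin{equation}\label{eq:PD}
U_i(r\mid a^*_P)=U_i(r\mid a^*_D)\quad\text{for }i\notin D,\ r\in A_i.
\end{equation}
By Lemma~\ref{lem:order} and \eqref{eq:PD}, the algorithm can choose an agent $i$.
By \eqref{eq:PD} again, the iteration raises both $W(a^*_P)$ and $W(a^*_D)$ by $U_i(a^*_i\mid a^*_P)$, whether or not this is zero.
This proves the claim.

The profile $a^*$ is found in polynomial time by F2, and the loops use $O(n^2|E|)$ evaluations of $W$.
Each agent observes only agents processed before it, so $\cN$ is acyclic.

\emph{Statement 1.}
Pruning keeps $a^*_i$ a best response to $a^*_{\cN_i}$, so $a^*\in\NE(g^*)$.
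When an agent $i$ enters $P$, submodularity gives
$U_i(a^*_i\mid a^*_{\cN_i})\ge U_i(a^*_i\mid a^*_P)>0$.
By T, $a^*_i$ is then the unique best response to $a^*_{\cN_i}$.
Now let $P$ denote the final set and let $a\in\NE(g^*)$.
Each member of $P$ observes only earlier members of $P$, so induction along the processing order gives $a_P=a^*_P$.
Hence $W(a)\ge W(a^*_P)=W(a^*)$.

\emph{Statement 2.}
When $i$ is processed, $U_i(a^*_i\mid a^*_P)\ge U_i(a^*_i\mid a^*_{N-i})>0$.
So every agent enters $P$, and the preceding argument shows that $a^*$ is the only equilibrium and is strict.

\emph{Statement 3.}
This is the exit condition of the inner loop.

\emph{Statement 4.}
The optimal profile $a^*$ lies in $\NE(\bar g)$, so Lemma~\ref{lem:least} applies.
It gives $K_i\subseteq\cN_i$, and the exit condition of the inner loop then forces $\cN_i=K_i$.
By the same lemma, $a^*\in\NE(g')$ if and only if $\cN_i\subseteq\cN'_i$ for all $i$.
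Every agent has positive utility at $a^*$ under any network, so by T such an equilibrium is strict.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:domain}}
\begin{proof}
For $B\subseteq R$ and $r,s\in R$, possibly equal or in $B$, put
\[
\iota_B(r,s)=f(B+r)+f(B+s)-f(B+r+s)-f(B).
\]
Submodularity and monotonicity give
\begin{equation}\label{eq:iota}
0\le\iota_B(r,s)\le\iota_B(r,r)=f(B+r)-f(B).
\end{equation}

Suppose first that $f$ is GS, and let $W$ be as in \eqref{eq:gen}.
Its overlaps are $I_X((i,r),(j,s))=\iota_B(r,s)\ge0$, where $B=S\cup R(X)$.
We check that the smallest of $\iota_B(r,s)$, $\iota_B(r,t)$, $\iota_B(s,t)$ occurs at least twice.
If one of $r,s,t$ is in $B$, two of these numbers are zero.
If two resources coincide, say $r=s$, the last two numbers are equal and are at most the first by \eqref{eq:iota}.
Otherwise \eqref{eq:gs} for $f$ applies.
So $W$ is GS.
It is nondecreasing, and all utilities are positive because the rewards are.
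Statements 1 and 2 of Theorem~\ref{thm:gs} now give conditions 2 and 3.

Suppose instead that $f$ is not GS.
Then there are $S$ and distinct $x,y,z\notin S$ such that, with $\iota=\iota_S$ and $\alpha=\iota(x,y)$,
\[
\delta=\min\{\iota(x,z),\iota(y,z)\}-\alpha>0.
\]
Call the pairs $(x,y)$ and $(y,x)$ \emph{split}.
By \eqref{eq:iota}, every other pair $(r,s)\in\{x,y,z\}^2$ has $\iota(r,s)\ge\alpha+\delta$.
Submodularity and monotonicity also give
\[
f(S+x+z)+f(S+y+z)\ge f(S+x+y)+f(S+z),
\]
which rearranges to
\begin{equation}\label{eq:zz}
\iota(z,z)\ge\iota(x,z)+\iota(y,z)-\alpha\ge\iota(x,z)+\delta.
\end{equation}

Take two agents with $A_1=A_2=\{x,y,z\}$, and let $S$ be covered in advance.
Put $L=\max_{r\in\{x,y,z\}}\iota(r,r)$ and $\beta_{ir}=L-\iota(r,r)+\varepsilon_{ir}$, where $0<\varepsilon_{ir}<\delta/2$ and $\varepsilon_{iz}>\max\{\varepsilon_{ix},\varepsilon_{iy}\}$. Then
\begin{align*}
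U_i(r\mid\emptyset)&=L+\varepsilon_{ir},\\
W(r,s)&=2L+\varepsilon_{1r}+\varepsilon_{2s}-\iota(r,s).
\end{align*}
The admissible vectors $\varepsilon$ form a nonempty open set.
By avoiding finitely many hyperplanes, we can choose one for which T holds and $W(x,y)\ne W(y,x)$.

The split profiles have welfare above $2L-\alpha$, and all other profiles have welfare below $2L-\alpha$.
The split profiles differ in both coordinates, so both are equilibria of $\bar g$.
Any other profile with an agent on $x$ or $y$ is one move from a split profile, and so is not an equilibrium.
At $(z,z)$, agent 1 gains by moving to $x$, by \eqref{eq:zz}.
Thus $\bar g$ has exactly two equilibria, and $\PoA(\bar g)<1$ because their welfares differ.

Under each of the other three networks, some agent observes nobody and selects $z$ in every equilibrium.
No equilibrium is then split, so $\PoA(g)<\PoA(\bar g)$.
Conditions 2 and 3 therefore both fail.
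\end{proof}

\subsection*{Proof of Lemma~\ref{lem:cost}}
\begin{proof}
Since $u_{is}$ is nonincreasing, for $0\le l<n$ we have
\begin{equation}\label{eq:q}
u_{is}(l)\le u_{ir}(0)\iff l\ge q_i(s,r).
\end{equation}
In particular, $q_i(r,r)=0$.
The number $c_i(r)$ counts the pairs $(t,l)$ with $t\in A_i$ and $u_{it}(l)>u_{ir}(0)$. Hence
\begin{equation}\label{eq:mono}
u_{is}(0)>u_{ir}(0)\implies c_i(s)\le c_i(r).
\end{equation}

\emph{Part 1.}
Let agent $i$ observe $l_s$ agents on $s$ at the equilibrium $a$.
For each $s\in A_i$,
\[
u_{is}(l_s)\le u_{ia_i}(l_{a_i})\le u_{ia_i}(0),
\]
so $l_s\ge q_i(s,a_i)$ by \eqref{eq:q}.
Each observed agent is on exactly one resource, so summing over $s$ gives $|\cN_i|\ge c_i(a_i)$.

\emph{Part 2.}
Suppose that $|a|_s<q_i(s,a_i)$. Then $s\ne a_i$, so $|a|_s<n$, and \eqref{eq:q} gives
\[
u_{is}(0)\ge u_{is}(|a|_s)>u_{ia_i}(0)\ge u_{ia_i}(|a|_{a_i}-1).
\]
Moving $i$ to $s$ changes the welfare by $u_{is}(|a|_s)-u_{ia_i}(|a|_{a_i}-1)>0$.
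By \eqref{eq:mono} it does not raise $c_i$, which contradicts that $a$ is undominated.
The network is therefore well defined, and $|\cN_i|=c_i(a_i)$.

If $i$ observes $j$, then $a_j\in A_i$ and $q_i(a_j,a_i)\ge1$, so $u_{ia_j}(0)>u_{ia_i}(0)$.
Suppose that the network has a simple directed cycle $C$.
Form $a'$ by moving each agent of $C$ to the resource of the agent it observes along $C$.
Every resource keeps its number of agents, so
\begin{align*}
W(a')-W(a)&=\sum_{i\in C}(\beta_{ia'_i}-\beta_{ia_i})\\
&=\sum_{i\in C}\bigl(u_{ia'_i}(0)-u_{ia_i}(0)\bigr)>0,
\end{align*}
where the terms $w_r(1)$ cancel around the cycle.
By \eqref{eq:mono} no $c_i$ increases, which is again a contradiction.
So the network is acyclic.

At $a$, agent $i$ observes nobody on $a_i$ and has utility $u_{ia_i}(0)>0$.
By \eqref{eq:q} no action gives more, and by T the best response $a_i$ is unique.
Thus $a\in\SNE(g)$.
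Induction along a topological order shows that every equilibrium equals $a$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:min}}
\begin{proof}
Put $\Psi(a)=W(a)-\sum_i\kappa_i(c_i(a_i))$ and $c(a)=\sum_ic_i(a_i)$.
A resource maximizing $u_{ir}(0)$ over $A_i$ has $c_i(r)=0$, and every resource has $n$ slots.
So a matching of all agents exists, and $\max_a\Psi(a)$ is finite.

Consider a matching that induces the profile $a$.
Its second weight is $-c(a)$.
By concavity its first weight is at most $\Psi(a)$, with equality if it uses the slots $0,\dots,|a|_r-1$ of each resource $r$.
Every profile with finite $\Psi$ is induced by a matching of this form.
Hence $a^*$ maximizes $\Psi$, and it minimizes $c$ among the maximizers.
The Hungarian method finds the matching in polynomial time.
It only adds, subtracts, and compares weights, so it applies to lexicographically ordered pairs.

Since the $\kappa_i$ are nondecreasing, a maximizer of $\Psi$ is undominated.
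Lemma~\ref{lem:cost}(2) gives acyclicity, statement 1, and $|\cN_i|=c_i(a^*_i)$.
For any equilibrium $a'$ under a network $\cN'$, Lemma~\ref{lem:cost}(1) gives
\[
\Phi(a',\cN')\le\Psi(a')\le\Psi(a^*)=\Phi(a^*,\cN).
\]
If equality holds, then $a'$ maximizes $\Psi$, and so $|\cN'|\ge c(a')\ge c(a^*)=|\cN|$.
This is statement 2.
When all $\kappa_i\equiv0$, both $\Phi$ and $\Psi$ equal $W$, and statement 3 follows.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:steiner}}
\begin{proof}
Given a connected graph $H$ and terminals $t_0,\dots,t_k$, it is NP-hard to find the fewest edges that connect the terminals \cite[Problem ND12]{gj}.
For each edge of $H$, create an agent whose only action is that edge.
Create one further agent $i$, whose actions are new edges $d_j=t_0t_j$ for $j=1,\dots,k$ and a resource $o$.
Let $W$ be twice the graphic matroid rank of the selected edges, plus a reward of $1$ for $o$ and $j/(k+1)$ for $d_j$.
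Matroid rank functions are GS \cite{paesleme}, so $W$ is GS, and it is nondecreasing.

The utility of $o$ is always $1$.
The utility of $d_j$ is $j/(k+1)$ if the edges that $i$ observes connect $t_0$ to $t_j$, and $2+j/(k+1)$ otherwise.
So T holds.
Since $H$ is connected, the unique optimal profile has $a_i=o$.
Agent $i$ selects $o$ exactly when the edges it observes connect all terminals.
Links into other agents have no effect.
The fewest links giving $\PoA(g)=1$ therefore equals the fewest edges connecting the terminals.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
Let $H$ be a graph with $\nu$ vertices, $\eta\ge1$ edges, and minimum vertex cover size $\tau$.
Deciding whether $\tau\le k$ for a given integer $k\ge0$ is NP-hard \cite{gj}.
We build a set covering game from two parts with disjoint agents and resources.

\emph{First part.}
Each edge $e$ has a resource $s_e$ of value $3$, and each vertex $x$ has a resource $r_x$ of value $2$.
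For each edge $e$ and each endpoint $x$ of $e$, there is an agent $(x,e)$ with action set $\{s_e,r_x,o_{x,e}\}$, where $o_{x,e}$ is a private resource of value $1$.

Consider a full information equilibrium of this part.
No resource is shared, since an agent that shares one would gain by moving to its private resource.
So all utilities are positive and the equilibrium is strict.
Every $s_e$ is covered, since otherwise an agent of $e$ would move there.
Hence exactly one of the two agents of $e$ is not on $s_e$.
The vertices of these $\eta$ agents form a vertex cover $C$.
If $x\in C$ then $r_x$ is covered, since otherwise an agent of $x$ would leave its private resource for it.
If $x\notin C$ then $r_x$ is not covered.
The welfare is therefore
\[
3\eta+2|C|+(\eta-|C|)=4\eta+|C|.
\]

Conversely, fix a minimum vertex cover.
For each edge $e$, choose an endpoint in the cover and place the agent of the other endpoint on $s_e$.
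For each vertex $x$ with agents remaining, place one on $r_x$ and the rest on their private resources.
This is an equilibrium with $|C|=\tau$.
So the worst equilibrium of the first part has welfare $4\eta+\tau$.

Write the optimal welfare of the first part as $4\eta+h$.
The integer $h$ can be computed in polynomial time by Theorem~\ref{thm:min}.
An optimal profile is an equilibrium, so $\tau\le h\le\nu$.
If $k\ge h$, then $\tau\le k$ and the instance is decided.
Otherwise put $\Delta=h-k$, so that $1\le\Delta\le\nu$.

\emph{Second part.}
Let $M=\lceil(257\nu^2\eta)^{1/\epsilon}\rceil$, which is polynomial in the size of $H$.
There are $M$ agents, each able to select any of $M$ new resources.
Their values are proportional to $M+1,\dots,2M$ and sum to $\Delta$, so each is at most $2\Delta/M$.
A full information equilibrium covers all of them, since otherwise two agents share a resource and one gains by moving.
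Such an equilibrium is strict.

The combined game $\bar g$ satisfies A1 and A2 and has $n=M+2\eta\le2M$ agents.
Its worst equilibrium and its worst strict equilibrium both have welfare
\begin{equation}\label{eq:target}
4\eta+\tau+\Delta=4\eta+h+(\tau-k).
\end{equation}

\emph{The case $\tau\le k$.}
On the first part, use the network of Theorem~\ref{thm:min}(3).
It has at most $4\eta$ links, since $c_i\le2$ for each of the $2\eta$ agents.
Give the second part no links.
The resulting game has a unique equilibrium, which is strict and has welfare above $4\eta+h$.
By \eqref{eq:target}, both $\mu(\bar g)$ and $\mu_s(\bar g)$ are at most $4\eta$.

\emph{The case $\tau\ge k+1$.}
By \eqref{eq:target}, a network meeting either requirement has an equilibrium of welfare at least $4\eta+h+1$.
The second part then contributes at least $1$, so the number $t$ of its covered resources satisfies $t\ge M/(2\nu)\ge2$.
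An agent on the $j$th most valuable resource of this part has $c_i=j-1$.
By Lemma~\ref{lem:cost}(1), the number of links is at least
\[
\frac{t(t-1)}{2}\ge\frac{t^2}{4}\ge\frac{M^2}{16\nu^2}\ge\frac{n^2}{64\nu^2}.
\]

The ratio of the bounds in the two cases is $n^2/(256\nu^2\eta)$.
This exceeds $n^{2-\epsilon}$, because $n^\epsilon\ge M^\epsilon\ge257\nu^2\eta$.
An $n^{2-\epsilon}$-approximation of $\mu$ or $\mu_s$ would therefore decide whether $\tau\le k$.
\end{proof}

\end{document}
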